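# The Optimal Trade-off Between Samples and Bits in Federated Learning via Quantized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract—** Oh, Lee, Jeon and Poor proved that federated learning via quantized compressed sensing converges at rate $O(1/\sqrt T)$, assuming that the reconstruction error never exceeds a fixed fraction of the true gradient. We remove this assumption and determine the optimal rate, up to universal constants, as a joint function of the bit rate, the gradient noise and the heterogeneity of the devices. Two schemes built from quantized random measurements attain the rate. In high dimension, a matching converse holds for all interactive randomized protocols, with arbitrary encoders and private query points. Below one bit per entry, the rate has a $T^{-2/3}$ phase that no encoder can avoid. As a consequence, the optimal sample and bit complexities cannot in general be attained together. With $K$ equally smooth local losses, attaining either one can cost a factor $\sqrt K$ in the other. We determine the whole trade-off between them.

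## I. Introduction

In federated learning, $K$ devices train a model with $N$ parameters through a parameter server (PS) while keeping their data. Each device spends two resources: the stochastic gradients it computes and the bits it uploads. Compression saves bits, but its error may have to be paid for with more gradients.

Oh, Lee, Jeon and Poor [1] introduced FedQCS, which projects and quantizes local gradients and can operate below one bit per entry. Their Theorem 2 concerns a $\beta$-smooth loss $F$ with initial gap $\Delta$, and an unbiased aggregate gradient $g$ with variance $\sigma^2$. It gives
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le\frac1{\sqrt T}\left[\frac{4(1+\epsilon_0)\beta\Delta}{(1-\sqrt{\epsilon_0})^2}+\frac{\sigma^2}{1+\epsilon_0}\right],\tag{1}
$$
provided that every reconstruction satisfies $\|\hat g-g\|^2\le\epsilon_0\|\nabla F(w_t)\|^2$ with $\epsilon_0<1$. This condition, their Assumption 5, is not derived from the scheme. At a stationary point it demands exact reconstruction from finitely many bits. Thus (1) does not say what a given bit rate can achieve.

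Later work answers parts of this question. Suppose that each device sends $r\le1$ bits per entry per round. For $\beta$-smooth local losses, NEOLITHIC [2] attains $\sigma\sqrt{\beta\Delta/T}+\beta\Delta/(rT)$ up to logarithms. MARINA [3] and DASHA [4] divide the compression term by $\sqrt K$, but need exact gradients or evaluations of one smooth sample loss at two points. For identical local losses, [5], [6] found a $T^{-2/3}$ term that couples noise and compression. The lower bounds in [2], [5], [6] concern zero-respecting algorithms with prescribed compressors, so they do not constrain a designer who chooses the encoder. The bounds for arbitrary encoders that we know of, such as [7], [8], concern convex losses.

In this paper, we determine the minimax rate for smooth nonconvex losses. Let $L\in[\beta,\infty]$ be the smoothness of the local losses, and put
$$
\zeta=\frac{L}{\beta\sqrt K},\qquad h=\log_2\big(1+\min\{\zeta,K\}\big).
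$$
The rate is $\mathcal E=\min\{\beta\Delta,\ E_1+E_2+E_3+E_4\}$, where
$$
E_1=\sigma\sqrt{\frac{\beta\Delta}{T}},\qquad E_2=\Big(\frac{\beta\Delta\sigma}{T\sqrt r}\Big)^{2/3},\qquad E_3=\frac{\beta\Delta}{T},\qquad E_4=\frac{\beta\Delta h}{rT}.\tag{2}
$$
Our contributions are as follows.

- We attain $O(\mathcal E)$ with fixed-length messages and one fresh stochastic gradient per device per round (Theorem 2). For $L=\beta$, this gives the $\sqrt K$ gain of [3], [4] and the coupling term of [5], [6] simultaneously, for heterogeneous losses with bounded variance. For $L=\infty$, it uses only the hypotheses of (1), with Assumption 5 deleted.
- We prove that every protocol has error $\Omega(\mathcal E)$ in high dimension (Theorem 3). In particular, the coupling term $E_2$ is an information-theoretic limit.
- We deduce the region of achievable sample and bit budgets (Corollary 1). Besides a bound on each budget, it has a bound on their product.

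*Notation:* Norms are Euclidean, and $\mathbf I$ is the identity. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only universal constants. Mutual information $\mathsf I$ and entropy $\mathsf H$ are in nats. We write $\ln_+t=\max\{\ln t,0\}$ and $\operatorname{mmse}(X|V)=\mathbb E\|X-\mathbb E[X|V]\|^2$.

## II. System Model

There are $K\ge2$ devices with local losses $F_k:\mathbb R^N\to\mathbb R$. The global loss is $F=\frac1K\sum_kF_k$, and the initial point is $w_1=0$. All parties share a random seed. A *protocol* runs for $T$ rounds.

**Operations at the devices:** In each round, every device chooses a point, obtains one stochastic gradient of its loss there, and sends $B$ bits. Points and messages may be arbitrary measurable functions of the device's observations, all earlier messages and the seed. We set $r=B/N$.

**Operations at the parameter server:** The PS may broadcast anything it knows at no cost. After round $T$ it outputs a point $\hat w$, determined by the messages and the seed. The error is $\mathbb E\|\nabla F(\hat w)\|^2$. The left side of (1) is the error of a uniformly chosen iterate.

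## III. Gradient Compression Strategies

Both strategies work in epochs. In epoch $i$, the PS broadcasts $w_i$. Device $k$ spends $b$ rounds averaging $b$ stochastic gradients at $w_i$ into $g_{k,i}$, and further rounds uploading one message. Write $\bar g_i=\frac1K\sum_kg_{k,i}$. Compression randomness is fresh in each epoch and independent of the gradient noise.

### A. Predictive Compression

Fix integers $M\le N$ and $Q\ge1$, and a minimum scale $s_0>0$. Put
$$
R=N/M,\qquad \omega=R-1+R4^{-Q}.
$$
Independently of the other devices, a device encodes a vector $z$ as follows.

**Dimension reduction:** It computes $Az$, where $A$ is a random $M\times N$ matrix with orthonormal rows and $\mathbb EA^{\mathsf T}A=\mathbf I/R$. Selecting $M$ random coordinates is one choice.

**Quantization:** Let $s$ be the smallest of $s_0,2s_0,4s_0,\dots$ with $s\ge\|Az\|$. Each entry of $Az$ is rounded randomly, without bias, to an adjacent multiple of $2^{-Q}s/\sqrt M$. The device sends $s$ and the rounded vector $y$, which represent $\hat z=RA^{\mathsf T}y$.

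**Proposition 1.** *Given $s$, the vector $y$ can be sent in $(Q+3)M$ bits. Moreover, $\mathbb E\hat z=z$ and $\mathbb E\|\hat z-z\|^2\le\omega(\|z\|^2+Rs_0^2)$.*

*Proof:* The integer vector encoding $y$ has norm at most $(2^Q+1)\sqrt M$. Unit cubes around such vectors lie in a ball of radius $(2^Q+\frac32)\sqrt M$. Its volume is at most $(\sqrt{2\pi e}\,(2^Q+\frac32))^M\le2^{(Q+3)M}$.

The vector $RA^{\mathsf T}Az$ is unbiased with variance $(R-1)\|z\|^2$. Rounding adds variance at most $R^24^{-Q}\mathbb Es^2/4$, and $\mathbb Es^2\le4\|z\|^2/R+s_0^2$. ∎

**Prediction:** Let $\alpha=1/(2\sqrt{1+\omega})$. Device $k$ keeps a private running average $v_{k,i}$ and a public predictor $p_{k,i}$, both initially zero. It encodes
$$
z_{k,i}=g_{k,i}-(1-\alpha)v_{k,i}-\alpha p_{k,i}
$$
and then sets
$$
v_{k,i+1}=v_{k,i}+\alpha(g_{k,i}-v_{k,i}),\qquad p_{k,i+1}=p_{k,i}+\alpha\hat z_{k,i}.
$$
This recursion has two time scales. It follows changes in the gradient within about $1/\alpha$ epochs, and corrects compression errors over about $1/\alpha^2$ epochs.

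### B. Periodic Compression

Here the PS also broadcasts a scale $\lambda>0$. Let $Q=1+\lceil\frac12\log_2K\rceil$ and $\vartheta=2\pi/2^Q$. The seed provides common sensing vectors $a_1,\dots,a_M\sim\mathcal N(0,\mathbf I)$ and dithers $d_{k,m}$ uniform on $[0,\vartheta)$, all independent. We allow $M>N$. Device $k$ sends the $MQ$ bits
$$
q_{k,m}=\operatorname{round}\left(\frac{\langle a_m,g_{k,i}\rangle/(K\lambda)+d_{k,m}}{\vartheta}\right)\bmod2^Q,\qquad m\le M.
$$

**Remark 1 (Earlier techniques):** Random rounding follows QSGD [9]. Public predictors appear in DIANA [10], and local averaging before compression appears in [11]. Modular coding of a sum goes back to [12], [13], periodic quantization of random measurements to [14], and adaptive rescaling of a quantizer to [15].

## IV. Gradient Reconstruction Strategies

We borrow the names of the two strategies from [1]. Our decoders replace its EM-GAMP iterations.

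### A. Estimate-and-Aggregate Strategy

With predictive compression, the PS computes
$$
\hat g_i=\frac1K\sum_k(p_{k,i}+\hat z_{k,i}),\qquad w_{i+1}=w_i-\frac{\hat g_i}{2\beta}.
$$

### B. Aggregate-and-Estimate Strategy

With periodic compression, let $\gamma=\big(\frac{\sin(\vartheta/2)}{\vartheta/2}\big)^K$. The PS forms $y_m=\sum_k(\vartheta q_{k,m}-d_{k,m})$ and
$$
\hat c=\frac1{\gamma M}\sum_m\cos y_m,\qquad \hat v=\frac1{\gamma M}\sum_ma_m\sin y_m.
$$
Initially $\lambda=\sqrt{2\beta\Delta}$. In each epoch the PS takes exactly one action.

1. If $\hat c>e^{-1/8}$, it halves $\lambda$.
2. If $\hat c<e^{-2}$, it doubles $\lambda$.
3. Otherwise it moves $w$ by $-\frac{\lambda}{5\beta}\,\hat v/\|\hat v\|$, with no move if $\hat v=0$.

## V. Performance Analysis

### A. Reconstruction Error Analysis

*Assumption 1:* $F$ is $\beta$-smooth and $F(w_1)-\inf F\le\Delta$.

*Assumption 2:* When all devices query a common point $w$, their average stochastic gradient has mean $\nabla F(w)$ and variance at most $\sigma^2$, conditionally on the past.

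*Assumption 3 (void if $L=\infty$):* Each local stochastic gradient is conditionally unbiased with variance at most $K\sigma^2$. For all $w,w'$,
$$
\frac1K\sum_k\|\nabla F_k(w)-\nabla F_k(w')\|^2\le L^2\|w-w'\|^2,\qquad \frac1K\sum_k\|\nabla F_k(w_1)\|^2\le\frac{2L^2\Delta}{\beta}.
$$

Assumptions 1 and 2 are Assumptions 3 and 4 of [1]. Independent local noises of variance $\sigma_0^2$ correspond to $\sigma^2=\sigma_0^2/K$. The initial condition in Assumption 3 holds, for example, if the local losses are nonnegative and $L$-smooth and $F(w_1)\le\Delta$.

**Theorem 1.** *(a) Under Assumptions 1–3 with $L<\infty$, run the estimate-and-aggregate strategy for $I$ epochs. With $W=\sum_{i\le I}\mathbb E\|w_{i+1}-w_i\|^2$,*
$$
\sum_{i\le I}\mathbb E\|\hat g_i-\bar g_i\|^2\le64\omega(1+\omega)\zeta^2(2\beta\Delta+\beta^2W)+\frac{64\omega I\sigma^2}{b}+\frac{4\omega RIs_0^2}{K}.
$$
*(b) For arbitrary fixed local vectors, let $x=\bar g_i/\lambda$ and $c_x=e^{-\|x\|^2/2}$. The aggregate-and-estimate strategy satisfies*
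$$
\mathbb E\big[(\hat c-c_x)^2+\|\hat v-c_xx\|^2\big]\le4(N+1)/M.
$$

*Proof:* See Appendix A. ∎

### B. Convergence Rate Analysis

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $B\ge\log_2\log_2(2KT)$. The protocol specified in Appendix B uses at most $T$ rounds and satisfies*
$$
\mathbb E\|\nabla F(\hat w)\|^2\le C\mathcal E.
$$
*If $L>K\beta$, neither Assumption 3 nor the condition on $B$ is needed.*

*Proof:* See Appendix B. ∎

The right side of (1) is at least $4E_1$ and at least $4\beta\Delta/\sqrt T$. On the other hand,
$$
E_2^3=E_1^2\cdot\frac{\beta\Delta}{rT},\tag{3}
$$
so $E_2\le E_1+\beta\Delta/(rT)$. Thus Theorem 2 gives the order of uncompressed SGD plus terms of order $1/T$. For $L=\beta$ we have $h\asymp K^{-1/2}$. The rate is then never worse in order than that of [2], and it is better by a factor of up to $\sqrt K$.

### C. Optimality of the Convergence Rate

**Theorem 3.** *Suppose that $TB\ge N$ and $N\ge C(\beta\Delta/\mathcal E)\ln(2KT)$. For every protocol, some instance satisfying Assumptions 1–3 has*
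$$
\mathbb E\|\nabla F(\hat w)\|^2\ge c\mathcal E.
$$
*Its noise is independent across devices, and every local loss is $\min\{L,K\beta\}$-smooth.*

*Proof:* See Appendix C. ∎

The condition $TB\ge N$ means at least one bit per parameter over the whole run. Requiring each term in (2) to be $O(\varepsilon^2)$ gives the following.

**Corollary 1.** *Let each device use $T$ samples and upload $P=rT\ge1$ bits per parameter in total. Suppose that $\varepsilon^2\le c\beta\Delta$, $B\ge\log_2\log_2(2KT)$ and $N\ge C(\beta\Delta/\varepsilon^2)\ln(2KT)$. Up to universal constants, error $\varepsilon^2$ can be guaranteed if and only if*
$$
T\gtrsim\frac{\beta\Delta}{\varepsilon^2}+\frac{\beta\Delta\sigma^2}{\varepsilon^4},\qquad P\gtrsim\frac{\beta\Delta h}{\varepsilon^2},\qquad TP\gtrsim\frac{\beta^2\Delta^2\sigma^2}{\varepsilon^6}.
$$

For example, take $L=\beta$, $\sigma\ge\varepsilon$ and $\beta\Delta/\varepsilon^2\ge\sqrt K$. The third bound exceeds the product of the first two by a factor of order $\sqrt K$. A sample-optimal protocol therefore needs $\sqrt K$ times the optimal number of bits. A bit-optimal protocol needs $\sqrt K$ times the optimal number of samples.

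**Remark 2 (Origins of the converse):** Hidden chains come from [16], [17], where the uncompressed terms $E_1$ and $E_3$ were established. Xia and Yuan [18] combine a chain with a workspace and add up stage costs, for zeroth-order queries. Spreading a hidden direction over components appears in [19], for gradient queries. Lemma 2 adapts the Fisher-information argument of [20] to private lists of guesses. Lemma 3 uses side information that makes the inputs independent, a technique from source coding [21], across a range of noise levels.

## VI. Conclusion

We have replaced the conditional guarantee (1) by a rate in terms of the actual bit budget, and shown that it is optimal among all protocols. The guarantee concerns the schemes above, not the original EM-GAMP implementation. Our constants are large, the converse requires high dimension, and the downlink is not charged. We leave fixed dimension and unequal device bandwidths open.

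## Appendix A: Proof of Theorem 1

*(a)* For an array $x_{k,i}$, put $|x|^2=\frac1K\sum_k\sum_{i\le I}\mathbb E\|x_{k,i}\|^2$. All second moments below are finite, by induction on $i$. Let $n=\hat z-z$ and $e=p-v$. Dropping the index $k$, the recursions give
$$
z_i=g_i-v_i-\alpha e_i,\qquad e_{i+1}=(1-\alpha^2)e_i+\alpha n_i,\qquad p_i+\hat z_i=g_i+(1-\alpha)e_i+n_i.
$$
The errors $n_{k,i}$ are conditionally centered and conditionally independent across devices, so they are pairwise orthogonal. Summing a geometric series gives $|e|^2\le|n|^2$. Hence
$$
\sum_i\mathbb E\|\hat g_i-\bar g_i\|^2\le2|n|^2/K.\tag{4}
$$
Proposition 1 gives $|n|^2\le\omega(2|g-v|^2+2\alpha^2|n|^2+RIs_0^2)$. Since $2\omega\alpha^2\le1/2$,
$$
|n|^2\le4\omega|g-v|^2+2\omega RIs_0^2.\tag{5}
$$

Write $g_i=\mu_i+\xi_i$, where $\mu_i=\nabla F_k(w_i)$ and $\mu_0=0$. Then
$$
g_i-v_i=\sum_{j\le i}(1-\alpha)^{i-j}(\mu_j-\mu_{j-1})+\Big(\xi_i-\alpha\sum_{j<i}(1-\alpha)^{i-1-j}\xi_j\Big).
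$$
The two convolution kernels have $\ell_1$ norms at most $1/\alpha$ and $2$. Young's inequality and Assumption 3 give
$$
|g-v|^2\le8(1+\omega)L^2(2\Delta/\beta+W)+8IK\sigma^2/b.\tag{6}
$$
Combining (4)–(6) proves (a).

*(b)* With subtractive dither, the rounding errors are independent and uniform on $[-\vartheta/2,\vartheta/2]$, whatever the inputs. Modulo $2\pi$, $y_m$ is $\langle a_m,x\rangle$ plus $K$ such errors. Their sum has characteristic function $\gamma$ at $1$. The Gaussian characteristic function and its gradient then give
$$
\mathbb E\cos y_m=\gamma c_x,\qquad \mathbb E[a_m\sin y_m]=\gamma c_xx.
$$
The total variance of $(\hat c,\hat v)$ is at most $(N+1)/(\gamma^2M)$. Finally, $\gamma\ge1-K\vartheta^2/24\ge1-\pi^2/24>1/2$. ∎

## Appendix B: Proof of Theorem 2

If $\mathcal E=\beta\Delta$, output $w_1$, since $\|\nabla F(w_1)\|^2\le2\beta\Delta$. Otherwise put $b=\lceil T\mathcal E/(\beta\Delta)\rceil$. By (2),
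$$
\frac{\beta\Delta b}{T}\le2\mathcal E,\qquad h\le br,\qquad\frac{\sigma^2}{b}\le E_1,\qquad\frac{\sigma^2}{b^2r}\le E_2.\tag{7}
$$
In both cases below, an epoch takes $O(b)$ rounds. The PS therefore obtains iterates $w_1,\dots,w_I$ with $T/b\lesssim I\le T$, and it outputs one uniformly at random. Epoch $I$ is used only in the analysis.

### A. The Case $L\le K\beta$

Use predictive compression with $s_0^2=\beta\Delta/T$. Here $h=\log_2(1+\zeta)$.

- If $32bB\le N$, take $M=32bB$ and $Q=1$. Then $1+\omega\le1/(25br)$ and $\zeta\le h\le br$.
- Otherwise take $M=N$ and $Q=\lceil h\rceil+4$. Then $\omega\le1/(256(1+\zeta)^2)$.

In either case,
$$
(Q+3)M\lesssim bB,\qquad\omega\le1+\frac1{br},\qquad\omega(1+\omega)\zeta^2\le\frac1{128}.\tag{8}
$$

First allow an unlimited alphabet for the scale $s$. Smoothness gives
$$
\|\nabla F(w_i)\|^2+2\beta^2\|w_{i+1}-w_i\|^2\le4\beta\big(F(w_i)-F(w_{i+1})\big)+\|\hat g_i-\nabla F(w_i)\|^2.
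$$
The last term has expectation at most $2\mathbb E\|\hat g_i-\bar g_i\|^2+2\sigma^2/b$. Sum over $i$ and apply Theorem 1(a) and (8), noting that $R\le1+\omega$ and $1/K\le\zeta^2$. We obtain
$$
\sum_{i\le I}\mathbb E\|\nabla F(w_i)\|^2+\beta^2W\le7\beta\Delta+128(1+\omega)I\sigma^2/b.\tag{9}
$$
By (7) and (8), the right side is $O(I\mathcal E)$.

It remains to limit the scale alphabet. We have $\sigma^2\le\beta\Delta T$, $L\le K\beta$ and $\omega\le\sqrt K$. Hence (5), (6) and (9) give $\sum_{k,i}\mathbb E\|z_{k,i}\|^2\le(2KT)^Cs_0^2$. By Markov's inequality, with probability at least $1-1/T$ no scale exceeds $(2KT)^{C'}s_0$, for a universal $C'$.

Keep these $O(\log(2KT))$ scales and one overflow symbol. Sending a symbol takes $O(1)$ rounds. On overflow the PS outputs $w_1$, which adds at most $2\beta\Delta/T$ to the error.

### B. The Case $L>K\beta$

Use periodic compression with $M=4\cdot10^9(N+1)$. Here $h\ge\frac12\log_2K$, so $MQ\lesssim bB$ by (7). At the start of an epoch, put
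$$
G=\|\nabla F(w)\|,\qquad H=\max\{G,\lambda\},\qquad \Psi=400\beta(F(w)-\inf F)+\lambda^2+2G^2\ln_+(G/\lambda).
$$
The last term of $\Psi$ has derivative at most $4G^2/\lambda$ in $G$. A move changes $G$ by at most $\lambda/5$, so it increases that term by at most $\frac45(G+\lambda/5)^2$. It increases the first term by at most $80G\lambda+8\lambda^2$. Halving or doubling $\lambda$ increases $\Psi$ by at most $3H^2$. Thus every action increases $\Psi$ by at most $90H^2$.

Call the epoch *good* if
$$
|\hat c-c_x|\le10^{-3},\qquad\|\hat v-c_xx\|\le10^{-3},\qquad\|\bar g_i-\nabla F(w)\|\le10^{-3}H.
$$
By Theorem 1(b) and Assumption 2, this fails with conditional probability at most $10^{-3}+10^6\sigma^2/(bH^2)$. In a good epoch there are three possibilities.

1. Halving implies $G\le0.51\lambda$. The change in $\Psi$ is at most $-\frac34\lambda^2+2G^2\ln1.02\le-H^2/2$.
2. Doubling implies $G\ge1.98\lambda$. The change is at most $3\lambda^2-2G^2\ln1.98\le-H^2/2$.
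3. Moving implies $0.49\le G/\lambda\le2.01$ and $c_x\ge0.13$. Hence $\|\hat v/c_x-\nabla F(w)/\lambda\|\le0.011$, and so $\langle\hat v/\|\hat v\|,\nabla F(w)\rangle\ge\lambda/5$. The loss drops by at least $\lambda^2/(50\beta)$. The change in $\Psi$ is at most $-8\lambda^2+4\lambda^2\le-H^2/2$.

The expected change is therefore at most $-0.4H^2+10^8\sigma^2/b$. Initially $\Psi\le402\beta\Delta$, and always $\Psi\ge0$. Summing and using (7),
$$
\frac1I\sum_{i\le I}\mathbb E\|\nabla F(w_i)\|^2\lesssim\frac{\beta\Delta}I+\frac{\sigma^2}b\lesssim\mathcal E.\qquad∎
$$

## Appendix C: Proof of Theorem 3

We prove that two estimation problems are hard, and then construct losses that force a protocol to solve many copies in sequence.

### A. Two Estimation Problems

A *list protocol* is deterministic. Device $k$ holds $X_k\in\mathbb R^n$ and broadcasts $D$ bits interactively, on a fixed schedule. From $X_k$ and the transcript $\Pi$, it then forms a private list of at most $q$ points. A list *hits* a target $U$ if it contains a point within $\sqrt n/10$ of $U$.

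The inputs producing a given transcript form a product set. Throughout this subsection, $n\ge C\ln(2Kq)$.

**Lemma 1.** *Let $\mathcal L$ be an ordered list of at most $Kq$ points that hits $U$ with probability $p$. Let $Y=U+Z$, where $Z\sim\mathcal N(0,\mathbf I)$ is independent of $(U,\mathcal L)$. Let $\mu$ satisfy $U-\mu\sim\mathcal N(0,\nu\mathbf I)$ with $\nu\ge1/8$. Accept $x\in\mathcal L$ if $\|Y-x\|^2\le1.04n$. Let $\hat U$ be the first accepted point, or $\mu$ if there is none. Then*
$$
\mathbb E\|U-\hat U\|^2\le n(\nu-0.06p+0.005).
$$

*Proof:* Outside an event of probability $\delta\le(2Kq+3)e^{-cn}$, Gaussian tail bounds give
$$
\big|\|Z\|^2-n\big|\le0.01n,\qquad\|U-\mu\|^2\ge0.12n,\qquad|\langle Z,U-x\rangle|\le0.01\sqrt n\,\|U-x\|
$$
for all $x\in\mathcal L$. With $d=\|U-x\|/\sqrt n$, these imply
$$
\big|\|Y-x\|^2/n-1-d^2\big|\le0.01+0.02d.
$$
So every point with $d\le0.1$ is accepted, and every accepted point has $d^2\le0.06$.

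Outside the exceptional event, the gain $\|U-\mu\|^2-\|U-\hat U\|^2$ is thus nonnegative, and at least $0.06n$ when the list hits. It is always at least $-(\|Z\|+2\sqrt n)^2$. By Cauchy–Schwarz, its mean is at least $0.06n(p-\delta)-Cn\sqrt\delta$. ∎

**Lemma 2 (Noisy copies).** *Let $X_k=U+\tau Z_k$, with $U,Z_1,\dots,Z_K$ independent standard Gaussian vectors. If*
$$
\tau^2>10\min\{K,\ 2+2KD/n\},
$$
*then the probability that some list hits $U$ is less than $1/2$.*

*Proof:* Suppose otherwise. Concatenate the lists in device order and apply Lemma 1 with $\mu=Y/2$. This gives $\mathbb E\|U-\hat U\|^2\le0.475n$.

Let $\iota$ be the first device with an accepted point, or $0$ if there is none, and set $X_0=0$. Let $\mathcal F$ be generated by $(U,Y,\Pi,\iota)$, and $\mathcal F'$ by these and $X_\iota$. Given $(U,Y)$, fixing $(\Pi,\iota)$ restricts the inputs to a product set. Hence the $Z_k$ are independent given $\mathcal F$, and also given $\mathcal F'$.

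The Gaussian vector $S=-U+Z+\tau^{-1}\sum_kZ_k$ is uncorrelated with $(Y,X_1,\dots,X_K)$, so it is independent of $\hat U$. Therefore $\mathbb E\langle\hat U-U,S\rangle=n$. Since $\hat U-U$ is $\mathcal F'$-measurable,
$$
n^2\le0.475n\,\mathbb E\|\mathbb E[S|\mathcal F']\|^2=0.475n\,(2n+V/\tau^2),\qquad V=\sum_k\mathbb E\|\mathbb E[Z_k|\mathcal F']\|^2.
$$
Here conditional independence makes each cross term equal to the corresponding unconditional correlation, which is zero. Thus $V>n\tau^2/10$.

Clearly $V\le Kn$. For a second bound, note that on $\{\iota\ne k\}$ the conditional means of $Z_k$ given $\mathcal F$ and $\mathcal F'$ agree. A law with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to $\mathcal N(0,\mathbf I)$. Consequently,
$$
V\le\mathbb E\max_k\|Z_k\|^2+2\sum_k\mathsf I(Z_k;\Pi,\iota\,|\,U,Y).
$$
By independence of the $Z_k$, the sum is at most $\mathsf H(\Pi,\iota)\le KD\ln2+\ln(K+1)$. From $\mathbb Ee^{\|Z_k\|^2/4}=2^{n/2}$ we get
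$$
\mathbb E\max_k\|Z_k\|^2\le2n\ln2+4\ln K.\tag{10}
$$
Hence $V\le\min\{Kn,\ 2n+2KD\}$, a contradiction. ∎

**Lemma 3 (Additive shares).** *Let $1\le\kappa\le K/2$. Let the inputs have joint density proportional to*
$$
\exp\Big(-\frac\kappa2\sum_k\|x_k\|^2-\frac12\Big\|\sum_kx_k\Big\|^2\Big),
$$
*and let $U=\sum_kX_k$. If $D<\frac n{200}\log_2(K/\kappa)$, then the probability that some list hits $U$ is less than $1/2$.*

*Proof:* We use the I-MMSE identity [22]: for square-integrable $X$ and independent standard Gaussian $Z$,
$$
\mathsf I(X;\sqrt sX+Z)=\tfrac12\int_0^s\operatorname{mmse}(X|\sqrt tX+Z)\,dt.
$$
Let $Y_k(y)$ be $\sqrt{y-1}\,X_k$ plus independent standard Gaussian noise. Write $X_{-k}$ for the other inputs, and define
$$
\delta_k(y)=\operatorname{mmse}(X_k|X_{-k},Y_k(y))-\operatorname{mmse}(X_k|X_{-k},Y_k(y),\Pi)\ge0.
$$
The first term equals $n/(\kappa+y)$. Given $X_{-k}$, the transcript is determined by the $D$ bits of device $k$. Applying the identity conditionally, with and without $\Pi$, gives
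$$
\int_1^{K+1}\delta_k(y)\,dy=2\,\mathsf I\big(\Pi;Y_k(K+1)\,|\,X_{-k}\big)\le2D\ln2.\tag{11}
$$

Fix $y\in[\kappa+1,K+1)$. Put $m=\lfloor y/2\rfloor\in[1,K/2]$ and $\nu=m/(\kappa+y)\ge1/8$. The $m\times m$ matrix $\Omega=y\mathbf I-2\mathbf 1\mathbf 1^{\mathsf T}$ is positive semidefinite. For a group $\mathcal G$ of $m$ devices, consider the side information
$$
V=\big(X_{\mathcal G^c},\ U+Z,\ \Omega^{1/2}X_{\mathcal G}+Z'\big),
$$
where $Z,Z'$ are fresh standard Gaussian noises and $\Omega^{1/2}$ acts on the device index. Given $V$, each coordinate of $X_{\mathcal G}$ has precision matrix
$$
(\kappa\mathbf I+\mathbf 1\mathbf 1^{\mathsf T})+\mathbf 1\mathbf 1^{\mathsf T}+\Omega=(\kappa+y)\mathbf I.
$$
So the inputs in $\mathcal G$ are independent given $V$, and remain so given $(V,\Pi)$.

For $k\in\mathcal G$ and given $X_{-k}$, the variable $V$ is a Gaussian observation of $X_k$ with precision $1+\Omega_{kk}=y-1$. Its noise is independent of all inputs. Hence
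$$
\operatorname{mmse}(U|V,\Pi)=\sum_{k\in\mathcal G}\operatorname{mmse}(X_k|X_{-k},V,\Pi)=\nu n-\sum_{k\in\mathcal G}\delta_k(y).
$$

The lists of the devices outside $\mathcal G$ are functions of $(V,\Pi)$. Apply Lemma 1 to them with $\mu=\mathbb E[U|V]$. If some list hits with probability at least $1/2$, then these lists hit with probability at least $1/4$, on average over a uniform $\mathcal G$. Therefore $\frac mK\sum_k\delta_k(y)\ge0.01n$, and so $\frac1K\sum_k\delta_k(y)\ge0.02n/y$. By (11),
$$
2D\ln2\ge0.02n\ln\frac{K+1}{\kappa+1}\ge0.01n\ln\frac K\kappa,
$$
contrary to the hypothesis. ∎

### B. The Hard Losses

Fix $J\ge2$, and put $n=\lfloor N/2\rfloor$ and $n_0=\lfloor N/(2J)\rfloor$. Write $w=(x,z_1,\dots,z_J)$ with $x\in\mathbb R^n$ and $z_j\in\mathbb R^{n_0}$, ignoring unused coordinates.

Link $j$ has a target $u_j\in\mathbb R^n$ and a unit key $c_j\in\mathbb R^{n_0}$. Put $d_j=\|z_j-c_j\|$. Bringing $x$ near a target will reveal its key, and that key will open the next link.

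Fix smooth monotone functions on $[0,\infty)$ as follows.

| Function | Initial value | Final value | Slope |
|---|---|---|---|
| $\psi$ | $1$ on $[0,1/8]$ | $0$ on $[1/4,\infty)$ | |
| $\chi$ | $1$ on $[0,1/20]$ | $0$ on $[1/10,\infty)$ | |
| $\Gamma$ | $-1$ on $[0,1/16]$ | $0$ on $[1/2,\infty)$ | $\ge1$ on $[1/8,1/4]$ |
| $\Phi$ | $-6$ on $[0,1/8]$ | $0$ on $[6,\infty)$ | $\ge1$ on $[1/4,5]$ |

Let $\rho(x)=\varpi(\|x\|)x/\|x\|$, where $\varpi$ is smooth and concave, equals the identity on $[0,3]$, and is constant on $[4,\infty)$. Then $\rho$ is $1$-Lipschitz, has norm at most $4$, and has second derivative bounded independently of $n$.

Put $\psi_0=1$, $\psi_j=\psi(d_j)$ and $\theta_j=\psi_{j-1}\prod_{i\ge j}(1-\psi_i)$. For $v=(v_1,\dots,v_J)$, define
$$
f(w;v)=\frac{\|x\|^2}2+\sum_j\Big[\frac{(\|z_j\|-2)_+^2}{2}+\Lambda\Gamma(d_j)\Big]+\sum_j\theta_j\Big[\chi(\|x-u_j\|)\Phi(d_j)-\langle v_j,\rho(x)\rangle\Big].\tag{12}
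$$
This function is affine in $v$.

**Lemma 4.** *There are universal constants $\Lambda,C_1$ such that the following hold whenever all $\|u_j\|\le2$.*

1. *$f(\cdot;v)$ is $C_1(1+\max_j\|v_j\|)$-smooth, and $\|\nabla f(w;v)-\nabla f(w;v')\|\le C_1\max_j\|v_j-v'_j\|$.*
2. *$f(0;u)-\inf f(\cdot;u)\le C_1J$.*
3. *$\|\nabla f(w;u)\|\ge1/20$ whenever $d_J>1/4$.*

*Proof:* Toss independent coins with success probabilities $\psi_0,\dots,\psi_J$. Then $\theta_j$ is the probability that the last success has index $j-1$, so $\sum_j\theta_j\le1$. For $i<l$, put
$$
P_i=\prod_{s>i}(1-\psi_s),\qquad P_{il}=\prod_{s>i,\ s\ne l}(1-\psi_s).
$$
Coin $i$ matters only when all later coins fail. As multilinear polynomials in the $\psi_i$, the $\theta_j$ therefore satisfy
$$
\sum_j|\partial_i\theta_j|\le2P_i,\qquad\sum_j|\partial_i\partial_l\theta_j|\le2P_{il}.
$$
Also $\sum_i\psi_iP_i\le1$ and $\sum_{i<l}\psi_i\psi_lP_{il}\le1$, because these sum the probabilities of disjoint events.

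Each $\psi_i$ is nonnegative with bounded Hessian, so $\|\nabla\psi_i\|\le C\sqrt{\psi_i}$. Differentiate along a unit direction whose $z_i$-component has length $e_i$. By Cauchy–Schwarz,
$$
\sum_j|\theta_j'|\le C\sum_iP_i\sqrt{\psi_i}\,e_i\le C,\qquad
\sum_j|\theta_j''|\le C\sum_ie_i^2+C\sum_{i<l}P_{il}\sqrt{\psi_i\psi_l}\,e_ie_l\le C.
$$
By the product rule, the last sum in (12) has gradient and Hessian bounded by $C(1+\max_j\|v_j\|)$. Its part linear in $v$ has gradient bounded by $C\max_j\|v_j\|$. Choose $\Lambda$ to exceed the first gradient bound at $v=u$ by $1$. The other terms of (12) are block separable and $C$-smooth. This proves item 1.

Item 2 follows from $f(0;u)\le0$ and $f(\cdot;u)\ge-\Lambda J-14$.

For item 3, if some $d_i\in[1/8,1/4]$, the derivative in direction $(z_i-c_i)/d_i$ is at least $1$, by the choice of $\Lambda$. Otherwise all $\psi_i$ are locally constant. Exactly one $\theta_j$ equals $1$ near $w$, the others vanish, and $d_j>1/4$. There are three cases.

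- If $\|x\|>3$, then $\chi$ vanishes and $\|\nabla_xf\|\ge\|x\|-\|u_j\|\ge1$.
- If $\|x\|\le3$ and $\|x-u_j\|\ge1/20$, then $\nabla_xf$ is $x-u_j$ times a factor of at least $1$, because $\chi'\Phi\ge0$.
- If $\|x-u_j\|<1/20$, then $\chi=1$. In direction $(z_j-c_j)/d_j$, every term has nonnegative derivative. The term $\Phi$ contributes at least $1$ if $d_j\le5$. Otherwise $\|z_j\|\ge4$, and the quadratic penalty contributes at least $2\cdot\frac35$. ∎

We use two random families. In both, the links are independent, and each key is uniform on $\{\pm n_0^{-1/2}\}^{n_0}$ and independent of everything else.

**Noise family:** Take $u_j\sim\mathcal N(0,\mathbf I/n)$ and $F_k=f(\cdot;u)$. A query returns $\nabla f(w;v)$, where $v_j=u_j+\varsigma\sqrt K\xi_j$ with fresh independent $\xi_j\sim\mathcal N(0,\mathbf I/n)$.

**Share family:** Draw $(X_{k,j})_k$ as in Lemma 3, and put $u_j=\sum_kX_{k,j}/\sqrt n$. Device $k$ receives exact gradients of $F_k=f(\cdot;v_k)$, where $v_{k,1}=u_1$ and $v_{k,j}=KX_{k,j}/\sqrt n$ for $j\ge2$.

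In both families $F=f(\cdot;u)$. All local gradients agree at $0$, where only $\theta_1$ is active. Call an instance *regular* if all $\|u_j\|\le2$ and, in the share family, all $\|v_{k,j}\|\le2K/\sqrt\kappa$. In Lemma 3, the coordinates of $U$ and $X_k$ have variance at most $1$ and $1/\kappa$, respectively. So regularity fails with probability at most $(K+1)Je^{-cn}$.

### C. Reduction to Estimation

**Lemma 5.** *Let $n_0\ge C\ln(2KTJ)$ and $\ell=\lfloor4T/(J-1)\rfloor$. Suppose that $\ell=0$, or that*
$$
K\varsigma^2/\ell>10\min\{K,\ 2+2K\ell B/n\}\quad\text{in the noise family,}\tag{13}
$$
$$
\ell B<\tfrac n{200}\log_2(K/\kappa)\quad\text{in the share family.}\tag{14}
$$
*Then, with probability at least $1/4$, the instance is regular and the output has $d_J>1/2$.*

*Proof:* Fix the seed. Treat the output as every device's query in round $T+1$ and in all later rounds.

Define an *ideal run* with stages $1,\dots,J$. In stage $j$, queries are answered with $\psi_i$ and $\Gamma(d_i)$ replaced by zero for all $i\ge j$. The stage ends after the first round in which a query has $\|x-u_j\|\le1/10$, or after $\ell+1$ rounds if that is sooner. Its answers involve only links $1,\dots,j$. They can involve $c_j$ only in its last round.

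*Stages are often long.* Let $j\ge2$, and condition on all variables of the earlier links, including their noises. This fixes the run before stage $j$. If $\ell\ge1$, let the devices simulate its first $\ell$ rounds with the term $\chi(\|x-u_j\|)\Phi(d_j)$ deleted. The simulated and ideal queries agree up to and including the first hit.

In the share family, device $k$ needs only $X_{k,j}$ for this simulation. In the noise family, it needs only its $\ell$ noisy copies of $u_j$. Their mean, multiplied by $\sqrt n$, is an input as in Lemma 2 with $\tau^2=K\varsigma^2/\ell$. Their deviations from the mean are independent of the means and of $u_j$, so we may fix them.

Thus the $x$-components of the queries, multiplied by $\sqrt n$, come from a list protocol with $D=\ell B$ and $q=T+1$. By Lemma 2 or 3, the stage lasts $\ell+1$ rounds with probability at least $1/2$. This is also true when $\ell=0$.

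By Markov's inequality, with probability at least $1/3$ at least $(J-1)/4$ of the stages $2,\dots,J$ last $\ell+1$ rounds. The ideal run then lasts at least $T+1$ rounds.

*The real run agrees with the ideal run.* The ideal queries through stage $i$, and the time at which that stage ends, do not depend on $c_i$. For fixed $z$, the event $\|z-c_i\|\le1/2$ forces $\langle c_i,z/\|z\|\rangle\ge\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3n_0/8}$.

Hence, outside an event of probability $JK(T+1)e^{-3n_0/8}$, every query made by round $T+1$ in a stage $j$ has $d_i>1/2$ for all $i\ge j$. At such a query the real and ideal answers coincide. By induction, the two runs coincide through round $T+1$ whenever the ideal run lasts that long, and then the output has $d_J>1/2$. The exceptional events, including irregularity, have total probability at most $1/12$. ∎

### D. Choice of Parameters

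For $0<\beta'\le\beta$, replace each local loss, and each sample loss, by the rescaling
$$
\tilde F_k(w)=\frac{\Delta}{3C_1J}\,F_k\big(w\sqrt{\beta'J/\Delta}\big).
$$
On regular instances, the global loss is then $\beta'$-smooth with gap at most $\Delta$. Squared gradients are multiplied by $\beta'\Delta/(9C_1^2J)$. The initial condition of Assumption 3 holds because the local gradients agree at $0$.

- In the noise family, take $\beta'=\beta$ and $\varsigma^2=\sigma^2J/(\beta\Delta)$. As in (10), $\mathbb E\max_j\|\xi_j\|^2\le2$. Lemma 4 then bounds each rescaled local variance by $K\sigma^2$, and independence gives Assumption 2.
- In the share family, take $t=\min\{K,\max\{2,\zeta^2\}\}$, $\kappa=K/t$ and $\beta'=\beta\min\{1,\zeta/\sqrt t\}$. Every local loss has smoothness at most $\beta'\sqrt{Kt}\le\min\{L,K\beta\}$. Checking $\zeta^2\ge2$ and $\zeta^2<2$ separately gives $\beta h\le3\beta'\log_2t$.

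Regular instances therefore satisfy Assumptions 1–3. Whenever Lemma 5 applies, Lemma 4 and averaging give a regular instance with error at least $c\beta'\Delta/J$.

Let $A=30000$ and $J=1+\lceil A\beta'\Delta/\mathcal E\rceil$. Then $\ell\le4T\mathcal E/(A\beta'\Delta)$. In the noise family, $\varsigma^2\ge A\sigma^2/\mathcal E$. Since $N\le3n$, it follows for $\sigma>0$ that
$$
\frac{\ell}{\varsigma^2}\le\frac{4\mathcal E^2}{A^2E_1^2},\qquad\frac{\ell^2B}{n\varsigma^2}\le\frac{48\mathcal E^3}{A^3E_2^3}.\tag{15}
$$
Now $\mathcal E$ is at most four times the largest term in (2). We choose the family according to that term.

1. **$E_1$ is largest.** Use the noise family. By (15), $\ell/\varsigma^2\le64/A^2$, which gives (13).
2. **$E_2$ is largest.** Use the noise family. By (3), $E_2^3=E_1^2E_4/h\le E_1^2E_2/h$. Since $h\ge K^{-1/2}$, we get $E_2^2\le KE_1^2$. By (15), both $\ell/(K\varsigma^2)$ and $\ell^2B/(n\varsigma^2)$ are below $1/40$, which gives (13).
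3. **$E_3$ is largest.** Use the noise family. Here $\ell\le16/A$, so $\ell=0$.
4. **$E_4$ is largest.** Use the share family. Then $\ell B\le16\beta hN/(A\beta')\le(144/A)\,n\log_2t$, which gives (14).

In every case $\mathcal E\le12\beta'\Delta$. This is immediate if $\beta'=\beta$. Otherwise we are in the last case with $t=2$, and $rT\ge1$ gives $\mathcal E\le4\beta\Delta h\le12\beta'\Delta$.

Therefore $J\le(A+24)\beta'\Delta/\mathcal E\lesssim T$. The dimension hypothesis gives $n_0\ge C\ln(2KTJ)$, so Lemma 5 applies. The error is at least $c\beta'\Delta/J\gtrsim\mathcal E$. ∎
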